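# Deep Learning Representations of GAN-data Have Only Linearly Many Non-Gaussian Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Seddik, Louart, Tamaazousti and Couillet showed that Gram matrices of concentrated random vectors, such as deep representations of GAN-data, behave like those of Gaussian mixtures. A linear classifier, however, sees a projection of the data, and projections need not be Gaussian. We prove that the exceptions are about as few as for vectors with independent entries. At any fixed accuracy, a concentrated vector in $\mathbb R^p$ has a dictionary of $O(p)$ unit vectors such that **every** direction nearly orthogonal to each of them gives a nearly Gaussian projection. An arbitrary projection is a combination of boundedly many features from a fixed list of size $O(p)$, plus a nearly independent, nearly Gaussian term. For GAN-data we obtain a Berry–Esseen bound that depends on the architecture only through its Lipschitz constant. The linear size and the Berry–Esseen exponent are optimal. The result fails if concentration is replaced by the usual random matrix condition on quadratic forms.

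## 1 Introduction

Precise analyses of high-dimensional classifiers usually assume that each class is Gaussian. Seddik, Louart, Tamaazousti and Couillet [SLTC20] gave an influential argument for this practice. Deep representations of GAN-data are Lipschitz images of Gaussian vectors, hence concentrated, and the spectrum of their Gram matrix depends asymptotically only on class means and covariances. Those authors suggested that the same two statistics suffice for many standard classifiers.

The error of a linear classifier depends on the whole law of its score $\theta^\top x$, and this law is not always Gaussian. If $x=\mathrm{ReLU}(z)$, each coordinate direction is an exception. Such exceptions can change the performance of trained classifiers [ML25, YLTL26]; see also [ZLTL26]. How many exceptional directions can a deep generator create?

Earlier work gives two kinds of answers. The first concerns *typical* directions: under mild assumptions, the exceptions occupy a small fraction of the sphere [Sud78, DF84, Kla07, Mec12, BCG20]. This leaves room for exponentially many nearly orthogonal exceptions, and does not decide whether a given direction is one of them.

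The second is a criterion valid for *every* direction. For independent entries with bounded third moments, Lindeberg's theorem says that it suffices for $\max_i|\theta_i|$ to be small. Such criteria are known for unconditional convex bodies [Kla09], and for single-layer generators, random features and neural tangent features [GLR+22, HL23, MS22]. To our knowledge, none was known for general concentrated vectors or deep generators. The universality theorems of Montanari and Saeed [MS22] and Dandi et al. [DSK+23] therefore assume a uniform central limit theorem for the scores.

We prove that **a Lindeberg-type criterion exists for every concentrated vector**. It suffices to replace the coordinate basis by a dictionary of $O(p)$ directions depending on the law. In particular, although $\mathbb R^p$ contains exponentially many nearly orthogonal directions, only $O(p)$ members of any such family can be noticeably non-Gaussian. For GAN-data, $p$ can be replaced by the latent dimension if that is smaller.

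The new ingredient is a Bessel-type inequality for slices of a tensor, Proposition 2.3. For GAN-data we apply it to the Stein kernel of Chatterjee [Cha09] and Nourdin–Peccati [NP12]. For general concentrated vectors we apply it to cumulants. The cumulant estimates are in the spirit of Eldan's bounds on third moments [Eld13] and of concentration for polynomials [AW15].

Section 2 gives the definitions and the tensor inequality. Section 3 states the main results, Section 4 applies them to classifiers, and Section 5 concludes. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or multilinear form. The vector $x\in\mathbb R^p$ has mean $\mu$ and covariance $\Sigma$, and $g\sim\mathcal N(\mu,\Sigma)$ is independent of $x$. We write $d_{TV}$ and $W_2$ for the total variation and quadratic Wasserstein distances between laws.

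## 2 Basic notions of concentration and incoherence

**Definition 2.1 (Concentrated vectors and GAN-data).** The vector $x$ is *concentrated* with parameters $(q,C_0,\sigma)$, where $q\ge1$, if every $1$-Lipschitz $f:\mathbb R^p\to\mathbb R$ satisfies
$$\mathbb P\{|f(x)-\mathbb Ef(x)|>t\}\le C_0e^{-(t/\sigma)^q}\qquad(t\ge0).$$
It is *GAN-data with constant $L$* if $x=G(z)$, where $z\sim\mathcal N(0,I_d)$ and $G:\mathbb R^d\to\mathbb R^p$ is $L$-Lipschitz.

The map $G$ includes both the generator and the representation network. GAN-data are concentrated with $q=2$, and vectors satisfying a Poincaré inequality are concentrated with $q=1$ [Led01].

**Definition 2.2 (Incoherence and dictionaries).** Let $0<\delta\le1$. A list $u_1,\dots,u_N$ is *$\delta$-incoherent* if $\|u_i\|\le1$ and $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$. A *dictionary* is a finite set $\mathcal A$ of unit vectors. We put
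$$\|\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\theta\rangle|,$$
with value $0$ if $\mathcal A$ is empty. A pair $(B,R)$ of $p\times k$ matrices is *$(\mathcal A,\delta)$-admissible* if
$$\|B\|,\|R\|\le1,\qquad \|B^\top\Sigma R\|\le\sqrt\delta\,\|\Sigma\|,\qquad \|r\|_{\mathcal A}\le\delta\ \text{ for each column $r$ of $R$}.$$

A dictionary may span $\mathbb R^p$. Still, $\|\theta\|_{\mathcal A}\le\delta$ holds on all but a fraction $2|\mathcal A|e^{-p\delta^2/2}$ of the unit sphere.

The Gram matrix of a $\delta$-incoherent list has norm at most $1+\delta N$. This gives Bombieri's form of Bessel's inequality,
$$\sum_{i=1}^N\langle a,u_i\rangle^2\le(1+\delta N)\|a\|^2.\tag{1}$$
For a tensor $T$, summing (1) over coordinates would multiply $\delta N$ by $\|T\|_F^2$, which is of order $p$ in our applications. The next inequality removes this factor.

**Proposition 2.3 (Bessel inequality for slices).** *Let $T$ be a trilinear form on real Hilbert spaces $H_0\times H_1\times H_2$, with $\|T\|_F<\infty$. Suppose that for all $v,w$,*
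$$\|T(\cdot,v,\cdot)\|_F\le\Lambda\|v\|,\qquad\|T(\cdot,\cdot,w)\|_F\le\Lambda\|w\|.$$
*Then every $\delta$-incoherent list $u_1,\dots,u_N$ in $H_0$ satisfies*
$$\sum_{i=1}^N\|T(u_i,\cdot,\cdot)\|^2\le\tfrac32\|T\|_F^2+3\Lambda^2\delta N.$$

*Proof.* Put $t_i=\|T(u_i,\cdot,\cdot)\|$, $S_1=\sum t_i$ and $S_2=\sum t_i^2$. We may assume $S_2>0$. Rescaling top singular vectors, choose $v_i,w_i$ with
$$\|v_i\|^2=\|w_i\|^2=t_i,\qquad T(u_i,v_i,w_i)=t_i^2.$$
The operators $V=\sum v_i\otimes v_i$ and $W=\sum w_i\otimes w_i$ both have trace $S_1$. Let $(e_a)$ and $(f_b)$ be orthonormal eigenbases of their ranges, with eigenvalues $\alpha_a$ and $\beta_b$. Define vectors $T_{ab},X_{ab}\in H_0$ and weights $\omega_{ab}$ by
$$\langle T_{ab},u\rangle=T(u,e_a,f_b),\qquad X_{ab}=\sum_i\langle v_i,e_a\rangle\langle w_i,f_b\rangle u_i,\qquad\omega_{ab}=1+\lambda(\alpha_a+\beta_b),$$
where $\lambda=\delta S_1/S_2$. Then $S_2=\sum_{a,b}\langle T_{ab},X_{ab}\rangle$.

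By hypothesis, $\sum_b\|T_{ab}\|^2\le\Lambda^2$ for each $a$, and $\sum_a\|T_{ab}\|^2\le\Lambda^2$ for each $b$. Since $S_1^2\le NS_2$,
$$\sum_{a,b}\omega_{ab}\|T_{ab}\|^2\le\|T\|_F^2+2\lambda\Lambda^2S_1\le\|T\|_F^2+2\Lambda^2\delta N.\tag{2}$$
Writing $1/\omega=\int_0^\infty e^{-s\omega}ds$ gives
$$\sum_{a,b}\frac{\|X_{ab}\|^2}{\omega_{ab}}=\int_0^\infty e^{-s}\sum_{i,j}\langle u_i,u_j\rangle\langle v_i,e^{-s\lambda V}v_j\rangle\langle w_i,e^{-s\lambda W}w_j\rangle\,ds.$$
The terms with $i=j$ contribute at most $S_2$. For the others, use incoherence, the inequality $|yy'|\le(y^2+y'^2)/2$, and the identity
$$\sum_{i,j}\langle v_i,e^{-s\lambda V}v_j\rangle^2=\operatorname{tr}(V^2e^{-2s\lambda V}).$$
Their contribution is at most
$$\frac\delta2\int_0^\infty\left[\operatorname{tr}(V^2e^{-2s\lambda V})+\operatorname{tr}(W^2e^{-2s\lambda W})\right]ds=\frac{\delta S_1}{2\lambda}=\frac{S_2}2.$$
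Cauchy–Schwarz and (2) now give $S_2^2\le(\|T\|_F^2+2\Lambda^2\delta N)\cdot\frac32S_2$. ∎

An inequality of this type produces a dictionary.

**Corollary 2.4.** *Let $S$ be a seminorm on $\mathbb R^p$ and $M>0$. Suppose that every $\delta$-incoherent list satisfies*
$$\sum_{i=1}^NS(u_i)^2\le M(\rho+\delta N).$$
*Call a vector $u$ of the unit ball exceptional if $S(u)^2>2M\delta$. Then every $\delta$-incoherent list has at most $\rho/\delta$ exceptional members. Moreover, there is a dictionary with $|\mathcal A|\le\rho/\delta$ such that every exceptional $u$ has $\|u\|_{\mathcal A}>\delta$.*

*Proof.* An incoherent list of $N$ exceptional vectors satisfies $2\delta N\le\rho+\delta N$. Take such a list of maximal length, and normalize its members to obtain $\mathcal A$. An exceptional $u$ with $\|u\|_{\mathcal A}\le\delta$ could be appended to the list, a contradiction. ∎

## 3 Main Results

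### 3.1 GAN-data: A Berry–Esseen Bound in Every Direction

For GAN-data with constant $L$, define
$$d_*=\frac{\operatorname{tr}\Sigma}{L^2},\qquad\Delta(\theta)=\frac{\theta^\top\Sigma\theta}{L^2}\;d_{TV}(\theta^\top x,\theta^\top g).$$
The Gaussian Poincaré inequality gives $\|\Sigma\|\le L^2$ and $d_*\le\min(p,d)$.

**Theorem 3.1 (Non-Gaussian directions of GAN-data).** *Let $x$ be GAN-data with constant $L$, and let $0<\delta\le1$.*

*(i) Every $\delta$-incoherent list satisfies*
$$\sum_{i=1}^N\Delta(u_i)^2\le6d_*+216\,\delta N.$$

*(ii) There is a dictionary with $|\mathcal A|\le d_*/\delta$ such that*
$$\|\theta\|\le1,\quad\|\theta\|_{\mathcal A}\le\delta\qquad\Longrightarrow\qquad\Delta(\theta)\le21\sqrt\delta.$$

*(iii) For the same dictionary, every $(\mathcal A,\delta)$-admissible pair of $p\times k$ matrices, and every $h\in C^2(\mathbb R^{2k})$ with $\|\nabla^2h\|\le1$,*
$$\left|\mathbb Eh(B^\top x,R^\top x)-\mathbb Eh(B^\top x,R^\top g)\right|\le16\,k^{3/2}L^2\sqrt\delta.$$

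*Sketch of proof.* Gaussian integration by parts provides a random matrix $\tau$ with mean $\Sigma$, such that the fluctuation of $\theta^\top\tau\theta$ controls $\Delta(\theta)$. We regard $\tau-\Sigma$ as a tensor whose third argument is a function of the latent vector, and verify the hypotheses of Proposition 2.3. The full proof is in Appendix A.

No assumption is made on depth, width, smoothness or randomness of the weights. Part (iii) says that $R^\top x$ is also nearly independent of $B^\top x$, however non-Gaussian the latter is.

### 3.2 General Concentrated Vectors

The qualitative statement needs no generator.

**Theorem 3.2 (Lindeberg criterion for concentrated vectors).** *For all $\varepsilon>0$, $k\ge1$ and $(q,C_0,\sigma)$, there is $\delta>0$ such that the following holds in every dimension $p$, for every concentrated vector with these parameters.*

*(i) Every $\delta$-incoherent list contains at most $p/\delta$ vectors $u$ with $W_2(u^\top x,u^\top g)>\varepsilon$.*

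*(ii) There is a dictionary with $|\mathcal A|\le p/\delta$ such that every $(\mathcal A,\delta)$-admissible pair of $p\times k$ matrices satisfies*
$$W_2\big((B^\top x,R^\top x),(B^\top x,R^\top g)\big)\le\varepsilon.\tag{3}$$
*In particular, $W_2(\theta^\top x,\theta^\top g)\le\varepsilon$ whenever $\|\theta\|\le1$ and $\|\theta\|_{\mathcal A}\le\delta$.*

*Sketch of proof.* Concentration implies that contracting any cumulant tensor with one unit vector leaves a tensor of bounded Frobenius norm. Proposition 2.3 then controls any fixed number of cumulants, and the method of moments concludes. The full proof is in Appendix B.

The list in (i) can be chosen without knowing the law. One fixed list of $Kp$ nearly orthogonal directions, with $K$ large, consists mostly of nearly Gaussian directions for each concentrated vector with the given parameters.

### 3.3 Arbitrary Projections of Concentrated Vectors

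A direction that fails the criterion can be corrected with boundedly many features.

**Theorem 3.3 (Few features plus Gaussian noise).** *For all $\varepsilon>0$, $k\ge1$ and $(q,C_0,\sigma)$, there is $K$, independent of $p$, with the following property. Every concentrated vector with these parameters has a set $\mathcal F$ of at most $Kp$ vectors such that, for every $\Theta\in\mathbb R^{p\times k}$ with $\|\Theta\|\le1$, some subspace $E$ spanned by at most $K$ elements of $\mathcal F$ satisfies (3) with*
$$B=P_E\Theta,\qquad R=\Theta-P_E\Theta.$$
*Here $P_E$ is the orthogonal projection onto $E$.*

*For GAN-data and any $0<\delta\le1$, one obtains the bound of Theorem 3.1(iii) with $|\mathcal F|\le2d_*\delta^{-3/2}$, using at most $2k\delta^{-5/2}$ elements.*

*Proof.* Take $\delta$ and $\mathcal A$ from Theorem 3.2, or from Theorem 3.1 for the last assertion. Partition $[0,\|\Sigma\|]$ into $\lceil\delta^{-1/2}\rceil$ intervals of equal length, and let $\Pi_l$ be the corresponding spectral projectors of $\Sigma$. Rounding the eigenvalues gives $\Sigma'=\sum_l\lambda_l\Pi_l$ with $\|\Sigma-\Sigma'\|\le\sqrt\delta\|\Sigma\|$. Let $\mathcal F$ consist of all vectors $\Pi_la$ with $a\in\mathcal A$.

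We build $E$ greedily, as in matching pursuit [MZ93], starting from $E=\{0\}$. Whenever a column $r$ of $(I-P_E)\Theta$ has $|\langle a,r\rangle|>\delta$ for some $a\in\mathcal A$, add all the vectors $\Pi_la$ to $E$. The enlarged space contains $a$, so $\|(I-P_E)\Theta\|_F^2$ decreases by more than $\delta^2$. The procedure therefore stops within $k/\delta^2$ steps.

The final space is invariant under $\Sigma'$, so $B^\top\Sigma'R=0$. Hence $(B,R)$ is admissible. ∎

### 3.4 Optimality and the Role of Concentration

By (1), a unit vector has correlation greater than $\delta$ with at most $2/\delta^2$ members of a $(\delta^2/2)$-incoherent list. Many incoherent non-Gaussian directions therefore force a large dictionary. The example $x=\mathrm{ReLU}(z)$ shows that linear size is necessary. Two further features of the theorems cannot be improved.

**Proposition 3.4.**

*(i) There are absolute constants $c,C>0$ such that, for all large $m$, some GAN-data with $L=6$ and $p=m^2$ have the following property. For every nonempty dictionary $\mathcal A$, some unit vector $\theta$ satisfies*
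$$\|\theta\|_{\mathcal A}\le\frac{C\log(3|\mathcal A|)}m,\qquad\Delta(\theta)\ge\frac c{\sqrt m}.$$

*(ii) For $p=2^m$ with $m\ge3$, there is a centered $x\in\{-1,1\}^p$ with $\Sigma=I_p$ and*
$$\operatorname{Var}(x^\top Ax)\le2\|A\|_F^2\quad\text{for all }A,\tag{4}$$
*such that, for every fixed $\delta$, there is a $\delta$-incoherent list of $p^{(1/2-o(1))\log_2p}$ unit vectors, each satisfying $W_2(u^\top x,u^\top g)\ge1/10$.*

The proof is in Appendix C. By (i), the exponent $1/2$ in Theorem 3.1(ii) is optimal even if dictionaries of any polynomial size are allowed. Condition (4) suffices for the Marchenko–Pastur law [BZ08]. So, by (ii), Gaussian behavior of the Gram spectrum does not imply our conclusion, whereas the concentration model of [SLTC20] does.

## 4 Application to Linear Classifiers on GAN-data

Consider a mixture of $c$ classes, each consisting of GAN-data with constant $L$, with covariances $\Sigma_1,\dots,\Sigma_c$. Let $\mathcal A$ be the union of their dictionaries, so that $|\mathcal A|\le c\min(p,d)/\delta$. Define
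$$\mathcal K_\delta=\{\theta:\|\theta\|\le1,\ \|\theta\|_{\mathcal A}\le\delta\}.$$

**Corollary 4.1 (Uniform Gaussian mixture equivalence).** *Let $\theta\in\mathcal K_\delta$ satisfy $\theta^\top\Sigma_\ell\theta\ge\eta>0$ for every class $\ell$. The error probability of any decision rule based on $\theta^\top x$ is within $21L^2\sqrt\delta/\eta$ of its value on the Gaussian mixture with the same weights, means and covariances.*

*Proof.* Apply Theorem 3.1(ii) in each class and average. ∎

The set $\mathcal K_\delta$ is symmetric and convex. Suppose $L$ is bounded and $\delta=\delta_p\to0$. Theorem 3.1(iii) with $B=0$, followed by mollification, gives
$$\sup_{\theta\in\mathcal K_{\delta_p}}\left|\mathbb E\phi(\theta^\top x)-\mathbb E\phi(\theta^\top g)\right|\to0$$
in each class, for every Lipschitz $\phi$. This is the hypothesis in Definition 1 of [MS22] and Assumption 4 of [DSK+23]. Under their remaining assumptions, their universality theorems for the training error thus apply on $\mathcal K_{\delta_p}$ to every such generator.

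A trained classifier need not lie in $\mathcal K_\delta$. Its fluctuation does, under a tail bound alone.

**Corollary 4.2 (Scores of trained classifiers).** *Let $\hat\theta=\bar\theta+w$ be random, where $\bar\theta$ is deterministic and $\|\bar\theta\|\le1$. Suppose that, for some $n\ge2$ and $C_1\ge1$,*
$$\mathbb P\{|\langle a,w\rangle|>t\}\le C_1e^{-nt^2/C_1}\qquad\text{for all unit $a$ and all }t\ge0.$$
*Assume $\delta=\sqrt{2C_1\log(np)/n}\le1$. Let $x$ be GAN-data with constant $L$, with $(x,g)$ independent of $\hat\theta$. Then, with probability at least $1-2C_1/n-\mathbb P\{\|w\|>1\}$,*
$$\sup_{\phi\in C^2,\ |\phi''|\le1}\left|\mathbb E_x\,\phi(\hat\theta^\top x)-\mathbb E_{x,g}\,\phi(\bar\theta^\top x+w^\top g)\right|\le32L^2\sqrt\delta.$$

*Proof.* Take a union bound over the dictionary of $x$ and the direction of $\Sigma\bar\theta$. These are at most $2p\sqrt n$ vectors, and each has correlation above $\delta$ with $w$ with probability at most $C_1(np)^{-2}$. Outside these events, and when $\|w\|\le1$, the pair $(\bar\theta,w)$ is admissible. Apply Theorem 3.1(iii) to $h(y_1,y_2)=\phi(y_1+y_2)/2$. ∎

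Yaakoubi et al. [YLTL26] establish such a tail bound for smooth, strongly convex risk minimization with $n$ samples. They derive this form of the score law assuming that the minimizer is asymptotically Gaussian. Corollary 4.2 needs no such assumption and holds conditionally on the training set, although it does not compute $\bar\theta$.

## 5 Conclusion

For linear classifiers, the Gaussian mixture description of GAN-data holds up to a fixed list of linearly many features. At a given accuracy, each classifier uses only boundedly many of them. This follows from concentration alone.

Two questions remain open here. Our construction of the dictionary is not an efficient algorithm. We also obtain a polynomial rate only for Lipschitz images of Gaussians; for general concentrated vectors, the constants are dimension-free but not explicit.

## A Proof of Theorem 3.1

### A.1 Setting of the proof

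By scaling and translation, assume $L=1$ and $\mu=0$. Let $J(z)\in\mathbb R^{p\times d}$ be the Jacobian of $G$, defined almost everywhere. Let
$$P_t\psi(z)=\mathbb E_\xi\,\psi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi\big),\qquad\xi\sim\mathcal N(0,I_d),$$
be the Ornstein–Uhlenbeck semigroup, and put
$$H=\int_0^\infty e^{-t}P_tJ\,dt,\qquad\tau=HJ^\top.$$
The matrices $J$, $H$ and $\tau$ have operator norm at most $1$. The Gaussian covariance identity [NP12, §2.9] states that, for Lipschitz $\phi:\mathbb R^d\to\mathbb R$,
$$\mathbb E[x\,\phi(z)]=\mathbb E[H\nabla\phi(z)].\tag{5}$$
In particular $\mathbb E\tau=\Sigma$.

For a vector field $U$ in the Gaussian Sobolev space $W^{1,2}$, write $\nabla^*U=z^\top U-\operatorname{div}U$ for the adjoint of the gradient. We use the standard bound [Nua06, Proposition 1.3.1]
$$\mathbb E(\nabla^*U)^2\le\mathbb E\|U\|^2+\mathbb E\|DU\|_F^2.\tag{6}$$
Identity (5) says that $\nabla^*(H^\top b)=b^\top x$ for each fixed $b\in\mathbb R^p$.

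### A.2 Basic tools

**Lemma A.1.** *For all $v\in\mathbb R^p$ and $A\in\mathbb R^{p\times p}$,*
$$\mathbb E\|\tau-\Sigma\|_F^2\le\operatorname{tr}\Sigma,\qquad\mathbb E\|(\tau-\Sigma)v\|^2\le\|v\|^2,\qquad\operatorname{Var}\langle A,\tau\rangle\le18\|A\|_F^2.$$

*Proof.* Expand a coordinate of $x$ in Hermite components, $x_a=\sum_{j\ge1}x_{a,j}$. Row $a$ of $H$ is the gradient of $\sum_jx_{a,j}/j$. Its mean squared norm is therefore $\sum_j\mathbb Ex_{a,j}^2/j\le\mathbb Ex_a^2$. Thus $\mathbb E\|\tau\|_F^2\le\mathbb E\|H\|_F^2\le\operatorname{tr}\Sigma$. Centering decreases second moments, which gives the first bound. The second follows in the same way from $\|\tau\|\le1$.

For the third, fix $b\in\mathbb R^p$. The field $\psi=J^\top b$ is bounded by $\|b\|$, and
$$DP_t\psi(z)=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E_\xi\left[\psi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi\big)\,\xi^\top\right].$$
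The coordinates of $\xi$ are orthonormal in $L^2$, so the expectation has Frobenius norm at most $\|b\|$. Hence $H$ is $C^1$ and, for every $z$ and $b$,
$$\|D(H^\top b)(z)\|_F\le\|b\|\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\,dt=\|b\|.\tag{7}$$

Now let $\|A\|_F=1$ and $U=H^\top Ax$. The product rule gives
$$\langle A,\tau\rangle=x^\top Ax-\nabla^*U.$$
Since $\|\Sigma\|\le1$, we have $\mathbb E\|U\|^2\le\mathbb E\|Ax\|^2\le1$. Applying (7) at each point with $b=Ax$,
$$\|DU\|_F\le\|H^\top AJ\|_F+\|Ax\|\le1+\|Ax\|.$$
Thus (6) gives $\mathbb E(\nabla^*U)^2\le5$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}(x^\top Ax)\le\mathbb E\|J^\top(A+A^\top)x\|^2\le4.$$
Finally, $(2+\sqrt5)^2<18$. ∎

### A.3 Main body of the proof

Let $\gamma_d$ be the law of $z$. On $\mathbb R^p\times\mathbb R^p\times L^2(\gamma_d)$, define
$$T(u,v,f)=\mathbb E\left[u^\top(\tau-\Sigma)v\;f(z)\right].$$
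The three bounds of Lemma A.1 give, respectively,
$$\|T\|_F^2\le d_*,\qquad\|T(\cdot,v,\cdot)\|_F\le\|v\|,\qquad\|T(\cdot,\cdot,f)\|_F\le\sqrt{18}\,\|f\|_{L^2}.$$
Consider the seminorm
$$S(u)=\|T(u,\cdot,\cdot)\|=\sup_{\|v\|\le1}\sqrt{\operatorname{Var}(u^\top\tau v)}.$$
By Proposition 2.3, every $\delta$-incoherent list satisfies
$$\sum_iS(u_i)^2\le\tfrac32d_*+54\,\delta N.\tag{8}$$
Corollary 2.4, with $M=54$ and $\rho=d_*$, provides a dictionary with $|\mathcal A|\le d_*/\delta$ such that
$$\|u\|\le1,\quad\|u\|_{\mathcal A}\le\delta\qquad\Longrightarrow\qquad S(u)^2\le108\,\delta.\tag{9}$$

*Parts (i) and (ii).* Let $\|\theta\|\le1$ and $\nu=\theta^\top\Sigma\theta$. We may assume $\nu>0$. For continuous $\psi:\mathbb R\to[0,1]$, Stein's equation
$$\nu f'(y)-yf(y)=\psi(y)-\mathbb E\psi(\theta^\top g)$$
has a $C^1$ solution with $|f'|\le2/\nu$ [NP12, §3.3]. By (5),
$$|\mathbb E\psi(\theta^\top x)-\mathbb E\psi(\theta^\top g)|=\left|\mathbb E\left[(\nu-\theta^\top\tau\theta)f'(\theta^\top x)\right]\right|\le\frac{2S(\theta)}\nu.$$
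The supremum over such $\psi$ is the total variation distance, so $\Delta(\theta)\le2S(\theta)$. Now (8) gives (i), and (9) gives (ii).

*Part (iii).* Let $r_1,\dots,r_k$ be the columns of $R$. For $0\le s\le1$, set
$$Y_s=\big(B^\top x,\ sR^\top x+\sqrt{1-s^2}\,R^\top g\big),\qquad\zeta_j=\nabla\partial_{k+j}h(Y_s).$$
Then $\|\zeta_j\|\le1$. For $s<1$, differentiate, and apply (5) to $x$ and Gaussian integration by parts to $g$. This gives
$$\frac d{ds}\mathbb Eh(Y_s)=\sum_{j=1}^k\mathbb E\left[r_j^\top(\tau-\Sigma)\,[B,\,sR]\,\zeta_j\right]+\sum_{j=1}^k\mathbb E\left[r_j^\top\Sigma\,[B,\,0]\,\zeta_j\right].$$
The $2k$ columns of $[B,sR]$ have norm at most $1$. By Cauchy–Schwarz and (9), the first sum has absolute value at most
$$\sqrt{2k}\sum_jS(r_j)\le\sqrt{216}\,k^{3/2}\sqrt\delta.$$
By admissibility, the second is at most $k\sqrt\delta$ in absolute value. Integrating over $s$ proves (iii), since $\sqrt{216}+1<16$. ∎

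## B Proof of Theorem 3.2

Assume $\mu=0$. All constants below may depend on $(q,C_0,\sigma)$, but not on $p$. Define the symmetric cumulant tensors $\kappa_j$ and Appell tensors $\Phi_j(y)$ by the following expansions near $\theta=0$:
$$\log\mathbb Ee^{\theta^\top x}=\sum_{j\ge1}\frac{\langle\kappa_j,\theta^{\otimes j}\rangle}{j!},\qquad\frac{e^{\theta^\top y}}{\mathbb Ee^{\theta^\top x}}=\sum_{j\ge0}\frac{\langle\Phi_j(y),\theta^{\otimes j}\rangle}{j!}.$$
Comparing coefficients gives, for $j\ge1$,
$$\mathbb E\Phi_j(x)=0,\qquad\mathbb E[(v^\top x)\Phi_j(x)]=\kappa_{j+1}(v,\cdot,\dots,\cdot).\tag{10}$$
It also gives, for a symmetric tensor $A$ of order $j$,
$$\langle A,\Phi_j(y+h)\rangle=\sum_{l=0}^j\binom jl\big\langle A[\Phi_{j-l}(y)],h^{\otimes l}\big\rangle,\tag{11}$$
where $A[\Phi_{j-l}(y)]$ is the contraction over $j-l$ indices.

**Lemma B.1.** *There are constants $c_j$ such that $\mathbb E\langle A,\Phi_j(x)\rangle^2\le c_j\|A\|_F^2$ for every symmetric tensor $A$ of order $j$.*

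*Proof.* We use induction, starting from $c_0=1$. Let $j\ge1$, $\|A\|_F=1$ and $f=\langle A,\Phi_j\rangle$. Put
$$\Gamma(y)=\sum_{l=1}^j\binom jl\|A[\Phi_{j-l}(y)]\|_F.$$
Applying the induction hypothesis to each entry of each contraction gives
$$\mathbb E\Gamma(x)\le b_j:=\sum_{l=1}^j\binom jl\sqrt{c_{j-l}}.$$
By (11), $|f(y+h)-f(y)|\le\Gamma(y)(1+\|h\|)^j$.

Let $m_f$ be a median of $f(x)$. By Markov's inequality, the sets
$$\Omega_-=\{\Gamma\le4b_j,\ f\le m_f\},\qquad\Omega_+=\{\Gamma\le4b_j,\ f\ge m_f\}$$
each have probability at least $1/4$. Comparing $x$ with its nearest point in each set,
$$|f(x)-m_f|\le4b_j\max_\pm\big(1+\operatorname{dist}(x,\Omega_\pm)\big)^j.$$
Each distance is $1$-Lipschitz and vanishes with probability at least $1/4$. Concentration bounds its mean by $\sigma(\log4C_0)^{1/q}$, and then bounds all its moments. Since $\mathbb Ef(x)=0$, we get $\mathbb Ef(x)^2\le\mathbb E(f(x)-m_f)^2\le c_j$. ∎

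*Construction of the dictionary.* The case $j=1$ gives $\|\Sigma\|\le c_1$. By (10), Lemma B.1 and duality, for $j\ge3$,
$$\|\kappa_j(v,\cdot,\dots,\cdot)\|_F\le\Lambda_j\|v\|,\qquad\|\kappa_j\|_F^2\le p\Lambda_j^2,\qquad\text{where }\Lambda_j^2=c_1c_{j-1}.$$
Define the seminorm $S_j(u)=\max_{\|\theta\|\le1}|\kappa_j(u,\theta,\dots,\theta)|$.

Given a $\delta$-incoherent list $(u_i)$, choose maximizers $\theta_i$. The vectors $u_i\otimes\theta_i^{\otimes(j-3)}$ are again $\delta$-incoherent. Apply Proposition 2.3 to them, viewing $\kappa_j$ as a form on $(\mathbb R^p)^{\otimes(j-2)}\times\mathbb R^p\times\mathbb R^p$. This yields
$$\sum_iS_j(u_i)^2\le3\Lambda_j^2(p+\delta N).$$
For any $D\ge3$, Corollary 2.4 therefore applies to $S=\max_{3\le j\le D}S_j$, with $\rho=p$ and $M_D=3\sum_{j=3}^D\Lambda_j^2$.

Both parts of the theorem will follow once we choose $D$ and $\delta$ so that (3) holds whenever
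$$\|B\|,\|R\|\le1,\qquad\|B^\top\Sigma R\|\le c_1\sqrt\delta,\qquad S(r)^2\le2M_D\delta\ \text{ for each column $r$ of $R$}.$$
For part (i), take $B=0$ and $R=[u,0,\dots,0]$.

*Comparison of cumulants.* Write $Y=(B^\top x,R^\top x)$ and $Y'=(B^\top x,R^\top g)$. Let $t=(t_1,t_2)\in\mathbb R^{2k}$ have $\ell_1$ norm at most $1$, and put $b=Bt_1$ and $r=Rt_2$. Then $S(r)\le\sqrt{2M_D\delta}$, and $\|b+sr\|\le1$ for $0\le s\le1$.

The variables $t^\top Y$ and $t^\top Y'$ are centered, and their variances differ by $2|b^\top\Sigma r|\le2c_1\sqrt\delta$. For $3\le j\le D$, their $j$-th cumulants differ by
$$\left|\langle\kappa_j,(b+r)^{\otimes j}-b^{\otimes j}\rangle\right|=j\left|\int_0^1\kappa_j(r,b+sr,\dots,b+sr)\,ds\right|\le D\sqrt{2M_D\delta}.$$

*Choice of constants.* The coordinates of $Y$ and $Y'$ have uniformly subexponential tails. Their laws thus lie in a fixed family of the form $\{\mathbb Ee^{c\|Y\|}\le C\}$ on $\mathbb R^{2k}$. This family is compact for $W_2$, all moments are continuous on it, and moments determine its members.

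Hence there are $D$ and $\eta>0$ with the following property. If the first $D$ cumulants of $t^\top Y$ and $t^\top Y'$ differ by at most $\eta$ for all $\|t\|_1\le1$, then $W_2(Y,Y')\le\varepsilon$. Otherwise, letting $D\to\infty$ and $\eta\to0$ along a convergent subsequence would produce two distinct laws in the family with the same moments.

Fix these $D$ and $\eta$. Then choose $\delta\le1$ so that $2c_1\sqrt\delta$ and $D\sqrt{2M_D\delta}$ are both at most $\eta$. ∎

## C Proof of Proposition 3.4

*Part (i).* Let $Z$ be an $m\times m$ standard Gaussian matrix. Let $\bar Z$ be its Euclidean projection onto the convex set $\{\|Z\|\le3\sqrt m\}$, and put
$$x=\bar Z^\top\bar Z/\sqrt m.$$
This is a $6$-Lipschitz function of $Z$, and $\mathbb P\{\bar Z\ne Z\}\le e^{-m/2}$. The law of $x$ is invariant under orthogonal conjugation, so $\mathbb Ex$ is a multiple of $I_m$.

For orthonormal $o_1,o_2,o_3\in\mathbb R^m$, define
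$$\theta=\sum_{j=1}^3\lambda_jo_jo_j^\top,\qquad(\lambda_1,\lambda_2,\lambda_3)=(2,-1,-1)/\sqrt6.$$
Then $\|\theta\|_F=1$ and $\mathbb E\langle\theta,x\rangle=0$. On the event $\bar Z=Z$, the score is $m^{-1/2}\sum_j\lambda_j\|Zo_j\|^2$, a combination of independent $\chi^2_m$ variables. Hence
$$\mathbb Ee^{\mathrm it\langle\theta,x\rangle}=\prod_{j=1}^3\Big(1-\frac{2\mathrm it\lambda_j}{\sqrt m}\Big)^{-m/2}+O(e^{-m/2})=e^{-t^2}\Big(1-\frac{4\mathrm it^3}{3\sqrt{6m}}\Big)+O_t(1/m).$$
The score converges in law to $\mathcal N(0,2)$, so its variance is at least $1$ for large $m$. Taking $t=1$ shows that $|\mathbb E\sin\langle\theta,x\rangle|$ is of order $m^{-1/2}$. This expectation vanishes for a centered Gaussian, so $\Delta(\theta)\ge c/\sqrt m$ for every choice of the $o_j$.

Now choose the frame uniformly at random. For a matrix $a$ with $\|a\|_F=1$, put $a_0=a-(\operatorname{tr}a/m)I_m$, so that $\langle a,\theta\rangle=\sum_j\lambda_jo_j^\top a_0o_j$. Let $\xi\sim\mathcal N(0,I_m)$, whose norm and direction are independent. The moment bound for centered Gaussian quadratic forms gives, for $s\ge1$,
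$$\mathbb E|o_j^\top a_0o_j|^s=\frac{\mathbb E|\xi^\top a_0\xi|^s}{\mathbb E\|\xi\|^{2s}}\le\Big(\frac{C's}m\Big)^s.$$
Taking $s=\log(3|\mathcal A|)$ yields $\mathbb E\|\theta\|_{\mathcal A}\le C\log(3|\mathcal A|)/m$. Some frame therefore satisfies this bound.

*Part (ii).* For a polynomial $Q$ of degree at most two on $\mathbb F_2^m$, put
$$x_Q=\big((-1)^{Q(v)}\big)_{v\in\mathbb F_2^m},\qquad u_Q=x_Q/\sqrt p.$$
Let $x=x_Q$ with $Q$ uniform. We use two standard facts about this Reed–Muller code [MS77, Chapters 13 and 15].

First, its dual distance is $8$, so any seven coordinates of $x$ are independent uniform signs. This gives $\Sigma=I_p$ and (4).

Second, if $\operatorname{rk}Q$ is the rank of the alternating form associated with $Q$, then
$$\Big(\sum_v(-1)^{Q(v)}\Big)^2\in\{0,\ 2^{2m-\operatorname{rk}Q}\}.$$
For every fixed $Q$, it follows that $|u_Q^\top x|$ never lies in $(0,1)$. Test against the $1$-Lipschitz function $y\mapsto\operatorname{dist}(|y|,\{0\}\cup[1,\infty))$. This gives
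$$W_2(u_Q^\top x,u_Q^\top g)\ge2\int_0^1\min(y,1-y)\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy>\frac1{10}.$$

The same fact gives $|\langle u_Q,u_{Q'}\rangle|\le2^{-\operatorname{rk}(Q+Q')/2}$. Fix an integer $l\ge0$ with $2^{-l}\le\delta$. An alternating form of rank at most $2l$ is a sum of $l$ wedge products. So at most $2^{2lm+m+1}$ of the $2^{\binom m2+m+1}$ polynomials have rank at most $2l$. A greedy choice therefore produces a $\delta$-incoherent list of vectors $u_Q$ of length at least
$$2^{\binom m2-2lm}=p^{(1/2-o(1))\log_2p}.\qquad∎$$
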